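# IMPLICIT FILTERING AND THE LIMITING ACCURACY OF NOISY NONLINEAR LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately a zero-residual nonlinear least squares problem can be solved when the residual carries bounded deterministic noise with a given distribution of amplitude over frequency. We assume a Lipschitz continuous Jacobian with full column rank at the solution, a nearby initial iterate, and that the slowest part of the noise is small. The optimal accuracy is the value of an extremal problem in one variable, up to a factor that tends to one as the initial neighborhood shrinks and the dimension grows. A Gauss-Newton iteration on random stencils attains this accuracy. A second version selects its own smallest scale, needs only a bound on the amplitude of the noise, and loses at most a further factor of six.

## 1. Introduction

This paper answers two questions about implicit filtering for zero-residual least squares problems. How much of the noise can any method remove? At what scale should the filtering stop?

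Implicit filtering [4, 2, 8] applies a difference method with a decreasing sequence of increments, or scales, in the hope of stepping over high-frequency noise. Kelley [8] combined it with the Gauss-Newton method for residuals of the form

$$R(x)=R_s(x)+\Phi(x),\qquad R:\mathbb R^N\to\mathbb R^M, \tag{1}$$

where $R_s$ is smooth and $\Phi$ is deterministic noise. That analysis uses the amplitude of $\Phi$ but not its frequency, and it leaves the choice of the smallest scale open.

We describe the noise by a nonincreasing function $b$, where $b(h)$ bounds the amplitude at frequencies below $N/h$. Every bounded noise has such a description. If $\gamma$ is a Lipschitz constant for $R_s'$, we set

$$\mathcal E(b)=\sup\{u(0): u\in C^1(\mathbb R)\text{ is even},\ \mathrm{Lip}(u')\le\gamma,\ |u(t)|\le b(t)\text{ for all }t>0\}. \tag{2}$$

Suppose that $R_s(x^*)=0$ and that the singular values of $R_s'(x^*)$ are at least $\sigma$. Let $\eta\le1/50$ and $H=\eta\sigma/\gamma$. Suppose also that the initial error is at most $H$ and that $b(H)\le\gamma H^2/(8N)$. Let $e_{opt}$ be the infimum of the errors that an algorithm can guarantee with probability $0.9$. Our main result is that

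$$(1-3\eta)\frac{\mathcal E(b)}{\sigma}\le e_{opt}\le(1+24\eta)\Big(1+\frac{12}{\sqrt N}\Big)\frac{\mathcal E(b)}{\sigma}. \tag{3}$$

The upper bound holds for all $N$. The lower bound holds for $N\ge N_0(\eta)$, uniformly in $b$, and even for algorithms that are given $R$ at every point.

Under the same assumptions, a method that does not know $b$ achieves six times the upper bound. Its cost is polynomial in $N$, $1/\eta$, and the ratio of the amplitude to the tolerance, apart from logarithmic factors. The factor six cannot be replaced by a constant less than two. We also show that deterministic methods, and methods that see only $\|R\|$ (if $M\ge N+2$), have errors that do not tend to zero as the frequency of the noise grows.

Most theory for deterministic noise depends on a single noise level. That level can be estimated [13] and used to choose a difference increment [1, 18]. Lower bounds for adversarial noise of a given amplitude are in [16, 15, 11]. The closest work we know is that of Tran, Du, and Zhang [19]. They consider strongly convex objectives and noise that is periodic, or has a spectral gap, along $N$ fixed orthogonal directions. They prove that directional Gaussian smoothing reaches a neighborhood of the minimizer whose size is proportional to the wavelength. Estimate (3) needs neither periodicity nor a gap, compares all algorithms, and identifies the leading constant.

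Several of our tools are classical. Removing periodic errors with a random shift is dithering [17]. Squares of band-limited functions are the kernels in Yudin's multidimensional Jackson theorem [20]. The duality in Lemma 2.4 is that of optimal recovery [12]. Our stopping test is Lepskii's method [10] in the form given in [5]. The proof of Lemma 2.2 follows the pattern of estimates for incomplete polynomials [9], and related results on band-limited functions in high dimension are in [3, 6].

Our results are local, and we must be able to evaluate $R$ on all of $\mathbb R^N$. We do not claim that our evaluation counts are optimal. The bound $b$ is uniform in $x$, so the results complement those of [2, 8], where the noise decays near the solution.

In § 2 we relate frequency to scale. The algorithms and the upper and lower bounds are in § 3. We evaluate $\mathcal E(b)$ for several kinds of noise in § 4.

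## 2. Noise and Scale

Norms of vectors and matrices are Euclidean and operator norms. The letter $C$ denotes an absolute constant, which may change from line to line, and $\hat k(\xi)=\int k(x)e^{-i\xi^Tx}dx$.

We use Bernstein's inequality [14]: if $w$ is in $L^1$ or $L^\infty$ and $\hat w$ is supported in the ball $\|\xi\|\le\omega$, then the norm of any unit directional derivative of $w$ is at most $\omega$ times that of $w$.

### 2.1 The Noise Profile

For $h>0$ let $\mathcal K_h$ be the space of real $k\in L^1(\mathbb R^N)$ such that $\hat k(\xi)=0$ for $\|\xi\|\ge N/h$. The **profile** of a bounded Borel function $\Phi$ is

$$\nu(\Phi,h)=\sup\Big\{\Big\|\int k(x)\Phi(x)\,dx\Big\| : k\in\mathcal K_h,\ \|k\|_1\le1\Big\}.$$

The profile is a seminorm in $\Phi$, is nonincreasing in $h$, and is at most $\sup\|\Phi\|$. We say that $\Phi$ has **no frequencies below** $\Omega$ if $\nu(\Phi,N/\Omega)=0$. An example is $\cos(\xi^Tx)$ with $\|\xi\|\ge\Omega$.

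### 2.2 Band-Limited Stencils

The next two lemmas explain the cutoff $N/h$. A function in $\mathcal K_h$ can have root mean square radius close to $h$, but it has almost no mass inside a smaller ball.

**Lemma 2.1** *There is an even probability density $p\in\mathcal K_1$ such that a random vector $z$ with density $p$ satisfies*

$$1\le\beta\equiv\mathbb E\|z\|^2\le1+12/\sqrt N,\qquad \mathbb E\|z\|^4\le C.$$

*Proof.* Let $s=1+\sqrt N$ and $\rho=4\|\xi\|^2/N^2$. Define $g$ by $\hat g=(1-\rho)_+^s$, and set $p=g^2/\|g\|_2^2$. Since $\hat g$ is supported in the ball of radius $N/2$, we have $p\in\mathcal K_1$.

Let $\langle\cdot\rangle$ denote the average with weight $\hat g^2$. With this weight $\rho$ has the beta distribution with parameters $N/2$ and $2s+1$. Plancherel's theorem, applied to $\nabla\hat g$ and $\Delta\hat g$, gives

$$\beta=\frac{16s^2}{N^2}\big\langle\rho(1-\rho)^{-2}\big\rangle=\frac{2s}{2s-1}\Big(1+\frac{4s}{N}\Big)$$

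and

$$\mathbb E\|z\|^4=\frac{16}{N^4}\Big\langle\big(4s(s-1)\rho(1-\rho)^{-2}-2Ns(1-\rho)^{-1}\big)^2\Big\rangle .$$

The first formula gives the bounds on $\beta$. Since $2\le s\le2N$, we have for $j\le4$

$$\langle(1-\rho)^{-j}\rangle=\prod_{i=0}^{j-1}\frac{N/2+2s-i}{2s-i}\le(9N/s)^j,$$

which bounds the fourth moment. □

From now on $z$ has this density. It is radial, so one can sample $z$ by drawing a radius and a uniform direction. The density of $x+hz$ belongs to $\mathcal K_h$, and therefore

$$\|\mathbb E\,\Phi(x+hz)\|\le\nu(\Phi,h)\quad\text{for all }x\text{ and }h. \tag{4}$$

**Lemma 2.2** *Let $N\ge2$, $0<\theta<1$, and $k\in\mathcal K_h$. Then*

$$\int_{\|x\|\le\theta(1-1/N)h}|k|\,dx\le N\exp\Big(-\tfrac13(N-1)(1-\theta^2)^{3/2}\Big)\|k\|_1 .$$

*Proof.* By scaling we may take $h=N$. Let $n=N-1$. For a unit vector $v$ set $F(t)=t^nk(tv)$. In polar coordinates, $\int_{\|x\|\le r}|k|$ is one half of the integral over $v$ of $\int_{-r}^r|F|\,dt$. It is therefore enough to compare $\int_{-\theta n}^{\theta n}|F|$ with $\|F\|_1$, which is finite for almost every $v$.

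Fourier inversion for $k$ shows that $F$ is entire and is bounded by a multiple of $|t|^ne^{|\mathrm{Im}\,t|}$. By the Paley-Wiener-Schwartz theorem [7], $\hat F$ is supported in $[-1,1]$. Fourier inversion for $F$ then gives

$$|F(t)|\le\pi^{-1}\|F\|_1e^{|\mathrm{Im}\,t|}.$$

For $|w|<1$ let

$$t(w)=\frac{2nw}{1+w^2},\qquad\zeta(w)=n\,\frac{1-w^2}{1+w^2}.$$

Then

$$|\mathrm{Im}\,t(w)|=\frac{2n(1-|w|^2)|\mathrm{Im}\,w|}{|1+w^2|^2}\le\frac{n(1-|w|^4)}{|1+w^2|^2}=\mathrm{Re}\,\zeta(w).$$

So $F(t(w))e^{-\zeta(w)}$ is analytic in the unit disk, is bounded by $\|F\|_1/\pi$, and has a zero of order at least $n$ at the origin. By the Schwarz lemma its modulus is at most $|w|^n\|F\|_1/\pi$.

For real $t$ with $0<|t|<n$, put $s=(1-t^2/n^2)^{1/2}$. The corresponding $w$ satisfies $\zeta=ns$ and $|w|^2=(1-s)/(1+s)$. Hence

$$|F(t)|\le\pi^{-1}\|F\|_1e^{n(s-\operatorname{artanh}s)}\le\pi^{-1}\|F\|_1e^{-ns^3/3}.$$

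Integration over $|t|\le\theta n$ completes the proof. □

We will also need to remove the low frequencies of a function without changing its curvature much.

**Lemma 2.3** *Let $\psi$ be real, bounded, and even, with $\nu(\psi,h)\le a$. There is a smooth even function $w$ such that*

$$\nu(\psi-w,h)=0,\qquad|w|\le2a,\qquad\|\nabla^2w\|\le18aN^4/h^2.$$

*Proof.* By the Hahn-Banach theorem there is $w_0\in L^\infty$ with $|w_0|\le a$ and $\int kw_0=\int k\psi$ for all $k\in\mathcal K_h$. We may replace $w_0$ by its even part.

Let $\omega=N/h$, and let $B_1$ and $B_2$ be the balls of radii $(N+1)\omega$ and $N\omega$ about the origin. Define $\chi$ by $\hat\chi=1_{B_1}*1_{B_2}/|B_2|$. Then $\hat\chi=1$ for $\|\xi\|\le\omega$ and $\hat\chi=0$ for $\|\xi\|\ge3N\omega$. The Cauchy-Schwarz inequality and Plancherel's theorem give

$$\|\chi\|_1\le(|B_1|/|B_2|)^{1/2}=(1+1/N)^{N/2}<2.$$

Set $w=\chi*w_0$. Since $\chi$ is even and $\chi*k=k$ for $k\in\mathcal K_h$, we have $\int kw=\int k\psi$ for these $k$. The bound on $\nabla^2w$ follows from Bernstein's inequality. □

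### 2.3 A Problem in One Variable

Fix $\gamma>0$ and a nonincreasing function $b:(0,\infty)\to[0,A]$, and write $\mathcal E=\mathcal E(b)$. We call $u$ **admissible** if it satisfies the constraints in (2). The **critical scale** is

$$h_*=\inf\{h>0:b(h)\le\gamma h^2/4\}.$$

Since $b$ is nonincreasing,

$$b(h)\ge\gamma h_*^2/4\ \text{ for }h<h_*,\qquad b(h)\le\gamma h_*^2/4\ \text{ for }h>h_*. \tag{5}$$

A **filter** is a finite list of scales $t_j>0$ and real weights $c_j$ with $\sum c_j=1$. We associate with it

$$P(s)=\sum_jc_j(t_j-s)_+,\qquad \Lambda=\sum_j|c_j|,\qquad V=\gamma\int_0^\infty|P(s)|\,ds+\sum_j|c_j|b(t_j).$$

If $g'$ is Lipschitz continuous and $g'(0)=0$, then Taylor's formula gives

$$\sum_jc_jg(t_j)-g(0)=\int_0^\infty P(s)g''(s)\,ds. \tag{6}$$

**Lemma 2.4** *The number $\mathcal E$ is the infimum of $V$ over all filters. Moreover,*

$$\gamma h_*^2/4\le\mathcal E\le3\gamma h_*^2/4, \tag{7}$$

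*and every admissible $u$ satisfies $|u|\le\min(A,3\mathcal E)$.*

*Proof.* By (6), $\mathcal E\le V$ for every filter.

For the reverse inequality, fix a finite set $T=\{t_j\}$. Let $\mathcal E_T$ be the supremum in (2) when $|u|\le b$ is imposed only on $T$. Let $\mathcal C$ be the set of vectors with components

$$\int_0^{t_j}(t_j-s)w(s)\,ds+y_j,\qquad|w|\le\gamma,\quad|y_j|\le b(t_j).$$

This set is compact, convex, and symmetric, and its support function at $c$ is the expression for $V$. Also, $\mathcal E_T$ is the largest $a$ such that $(a,\dots,a)\in\mathcal C$. If $a>\mathcal E_T$, separation gives weights with $a\sum c_j>V\ge0$. Dividing by $\sum c_j$ gives a filter with $V<a$.

Now let $T$ increase through finite sets whose union is dense in $(0,\infty)$. By the Arzelà-Ascoli theorem, a subsequence of nearly extremal functions converges, with first derivatives, uniformly on compact sets. The limit satisfies $|u|\le b$ on a dense set. Taking limits from the right shows that it does so everywhere. Hence $\mathcal E_T\to\mathcal E$, which proves the first assertion.

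Define the even function $u_h$ by

$$u_h(t)=\begin{cases}\gamma(h^2/4-t^2/2),&0\le t\le h/2,\\ \gamma(h-t)^2/2,&h/2\le t\le h,\\0,&t\ge h.\end{cases} \tag{8}$$

By (5), $u_{h_*}$ is admissible, so $\mathcal E\ge\gamma h_*^2/4$. If $u$ is admissible, then $|u(t)|\le\gamma h_*^2/4$ for $t\ge h_*$ by (5), and $|u'(t)|\le\gamma|t|$. Therefore $|u|\le3\gamma h_*^2/4\le3\mathcal E$ everywhere. □

## 3. Gauss-Newton Iteration with a Filtered Residual

We now fix the class of problems.

**Assumption 3.1** *Let $M\ge N$, $\gamma,\sigma,A>0$, $0<\eta\le1/50$, and $H=\eta\sigma/\gamma$. The function $b:(0,\infty)\to[0,A]$ is nonincreasing, and*

$$b(H)\le\gamma H^2/(8N). \tag{9}$$

*The class $\mathcal P(b)$ consists of the problems (1), with a given initial iterate $x_0$, for which*

- *$R_s'$ is Lipschitz continuous on $\mathbb R^N$ with constant $\gamma$;*
- *there is $x^*$ with $R_s(x^*)=0$ and $\|x_0-x^*\|\le H$, and the singular values of $J=R_s'(x^*)$ are at least $\sigma$;*
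- *$\Phi$ is Borel measurable, $\|\Phi(x)\|\le A$ for all $x$, and $\nu(\Phi,h)\le b(h)$ for all $h$.*

Condition (9) lets us estimate the Jacobian at the largest scale. It places no restriction on $A$, so the noise may be far larger than $R_s$ near $x^*$. By (9) and (7), $h_*\le H$ and $\mathcal E\le3\gamma H^2/4$.

### 3.1 The Algorithms

The first routine estimates $R_s(x)$ with a given filter.

**Algorithm 1** `fres`$(x,R,\{c_j,t_j\},m)$

> draw independent copies $z_1,\dots,z_m$ of $z$
>
> return $\displaystyle\frac1{2m}\sum_{i=1}^m\sum_jc_j\big(R(x+t_jz_i)+R(x-t_jz_i)\big)$

The second routine does not use $b$. It reduces the scale until the estimates contradict one another. Given a tolerance $\delta$, let $h_j=(1+\eta)^{-j/2}H$, and let $L$ be the first index with $\gamma h_L^2/4<\delta$.

**Algorithm 2** `autores`$(x,R,\gamma,H,\eta,\delta,m)$

> **for** $j=0,\dots,L$ **do**
>
> > compute $y_j$ with `fres`, using the single scale $h_j$ with weight one
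> >
> > let $D_j$ be the closed ball with center $y_j$ and radius $\frac34(\beta+\eta)\gamma h_j^2$
> >
> > **if** $D_0\cap\dots\cap D_j$ is empty **then** leave the loop
>
> **end for**
>
> return any point of the last nonempty intersection

The test is a convex feasibility problem and needs no evaluations of $R$.

Let $\nabla_dR(y)$ be the centered difference Jacobian on the coordinate stencil $\{y\pm de_j\}$. We average it over random centers.

**Algorithm 3** `FGN`$(x_0,R,H,m_J,K)$

> draw independent copies $z_1,\dots,z_{m_J}$ of $z$ and set $d=H/\sqrt N$
>
> $B=m_J^{-1}\sum_i\nabla_dR(x_0+Hz_i)$
>
> **for** $n=0,\dots,K-1$ **do**
>
> > compute an estimate $\tilde R_n$ of $R_s(x_n)$ with `fres` or `autores`
> >
> > $x_{n+1}=x_n-(B^TB)^{-1}B^T\tilde R_n$
>
> **end for**

Every call uses new random vectors.

### 3.2 Convergence Analysis

**Lemma 3.1** *Let the problem be in $\mathcal P(b)$, and let $\delta>0$ and $q\ge1$. If $m\ge Cq(\eta^{-2}+\Lambda^2A^2/\delta^2)$, then the output $y$ of* `fres` *satisfies*

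$$\|y-R_s(x)\|\le(\beta+\eta)V+\delta \tag{10}$$

*with probability at least $1-1/q$.*

*Proof.* The output is the mean of $m$ independent copies of

$$X=\tfrac12\sum_jc_j\big(R(x+t_jz)+R(x-t_jz)\big).$$

The function $g(t)=(R_s(x+tz)+R_s(x-tz))/2$ has $g'(0)=0$, and $g'$ has Lipschitz constant $\gamma\|z\|^2$. By (6), the contribution of $R_s$ to $X$ differs from $R_s(x)$ by at most $\gamma\|z\|^2\int|P|$.

The contribution of $\Phi$ has norm at most $\Lambda A$. By (4), its mean has norm at most $\sum|c_j|b(t_j)$. Lemma 2.1 now gives

$$\|\mathbb EX-R_s(x)\|\le\beta V,\qquad\mathbb E\|X-\mathbb EX\|^2\le C(V^2+\Lambda^2A^2).$$

Apply Chebyshev's inequality with deviation $\eta V+\delta$. □

**Lemma 3.2** *Let Assumption 3.1 hold, let the problem be in $\mathcal P(b)$, and let*

$$m_J\ge C\big(N+N^2A^2/(\gamma H^2)^2\big). \tag{11}$$

*Then $\|B-J\|\le7\eta\sigma$ with probability at least $0.95$. If this bound holds and $\|\tilde R_n-R_s(x_n)\|\le\rho\le35\gamma H^2$ for all $n<K$, then*

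$$\|x_K-x^*\|\le2^{-K}H+\frac{\rho}{(1-14.5\eta)\sigma}. \tag{12}$$

*Proof.* Let $y=x_0+Hz$. Each column of $\nabla_dR_s(y)-R_s'(y)$ has norm at most $\gamma d/2$, and $\|R_s'(y)-J\|\le\gamma H(1+\|z\|)$. By (4), each column of $\mathbb E\nabla_d\Phi(y)$ has norm at most $b(H)/d$. Using (9) and $\beta\le13$, we obtain

$$\|\mathbb EB-J\|\le\frac{\gamma H}2+\gamma H(1+\sqrt\beta)+\frac{Nb(H)}H\le6\gamma H.$$

In the Frobenius norm,

$$\|\nabla_dR(y)-J\|_F\le\gamma H/2+\sqrt N\gamma H(1+\|z\|)+NA/H.$$

By (11) and Chebyshev's inequality, $\|B-\mathbb EB\|\le\gamma H$ with probability at least $0.95$. Since $\gamma H=\eta\sigma$, the first assertion follows.

The matrix $B^\dagger=(B^TB)^{-1}B^T$ now has norm at most $1/((1-7\eta)\sigma)$. Let $e=x_n-x^*$ and $e_+=x_{n+1}-x^*$. Then

$$e_+=B^\dagger\big[(B-J)e-(R_s(x_n)-Je)-(\tilde R_n-R_s(x_n))\big].$$

If $\|e\|\le H$, then $\|R_s(x_n)-Je\|\le\eta\sigma\|e\|/2$. Hence

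$$\|e_+\|\le\kappa\|e\|+(1-\kappa)r,\qquad\kappa=\frac{7.5\eta}{1-7\eta}<\frac12,\qquad r=\frac{\rho}{(1-14.5\eta)\sigma}.$$

The bounds on $\rho$ and $\eta$ imply $r\le H$. So the errors never exceed $H$, and (12) follows by induction. □

In the next two theorems we take

$$0<\delta\le\gamma H^2/8,\qquad K=\lceil\log_2(\sigma H/\delta)\rceil. \tag{13}$$

**Theorem 1** *Let Assumption 3.1, (11), and (13) hold. Choose a filter with $V\le\mathcal E(b)+\delta$, and let $m\ge CK(\eta^{-2}+\Lambda^2A^2/\delta^2)$. For every problem in $\mathcal P(b)$, Algorithm* `FGN` *with* `fres` *satisfies*

$$\|x_K-x^*\|\le(1+24\eta)\,\beta\,\frac{\mathcal E(b)+3\delta}{\sigma} \tag{14}$$

*with probability at least $0.9$.*

*Proof.* Such a filter exists by Lemma 2.4. Apply Lemma 3.1 with $q=20K$, conditionally on each $x_n$. With probability at least $0.9$, the hypotheses of Lemma 3.2 hold with

$$\rho=(\beta+\eta)(\mathcal E+\delta)+\delta\le12\gamma H^2.$$

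Now use (12), together with $2^{-K}H\le\delta/\sigma$ and $(1+\eta)^2/(1-14.5\eta)\le1+24\eta$. □

The filter depends only on $b$, $\gamma$, and $\delta$. It does not depend on $N$ or $M$.

**Theorem 2** *Let Assumption 3.1, (11), and (13) hold, and let $m\ge CK(L+1)(\eta^{-2}+A^2/\delta^2)$. For every problem in $\mathcal P(b)$, Algorithm* `FGN` *with* `autores` *satisfies*

$$\|x_K-x^*\|\le6(1+24\eta)\,\beta\,\frac{\mathcal E(b)+3\delta}{\sigma} \tag{15}$$

*with probability at least $0.9$. With the smallest permitted sample sizes, the number of evaluations of $R$ is*

$$O\Big(N^2+\frac{N^3A^2}{(\gamma H^2)^2}+\frac{K^4}{\eta^2}\Big(\frac1{\eta^2}+\frac{A^2}{\delta^2}\Big)\Big).$$

*Proof.* For the single scale $h_j$ we have $\Lambda=1$ and $V=\gamma h_j^2/2+b(h_j)$. Apply Lemma 3.1 with $q=20K(L+1)$. With probability at least $0.9$, the bound on $B$ holds and (10) holds in every call. We work on this event.

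Call $j$ good if $b(h_j)+\delta\le\gamma h_j^2/4$. The good indices form an initial segment. The index $0$ is good by (9) and (13), and $L$ is not good. Let $i$ be the last good index.

For $j\le i$, (10) shows that $R_s(x_n)\in D_j$. So the loop does not stop at any $j\le i$, and the point returned lies in $D_i$. Its error is at most the diameter of $D_i$, which is

$$\rho=\tfrac32(\beta+\eta)\gamma h_i^2\le20\gamma H^2.$$

If $h_{i+1}\le h_*$, then $\gamma h_{i+1}^2/4\le\mathcal E$ by (7). Otherwise (5), (7), and the fact that $i+1$ is not good give

$$\gamma h_{i+1}^2/4<b(h_{i+1})+\delta\le\mathcal E+\delta.$$

In either case $\rho\le6(\beta+\eta)(1+\eta)(\mathcal E+\delta)$, and (15) follows from (12).

There are at most $2Nm_J+2mK(L+1)$ evaluations, and $L=O(K/\eta)$. □

Since `autores` does not use $b$, Theorem 2 applies with $b=\nu(\Phi,\cdot)$, the true profile of the noise, whenever that profile satisfies (9). The amplitude bound enters only through the sample sizes.

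### 3.3 The Lower Bound

We next show that a nearly extremal function for (2) can be turned into noise on $\mathbb R^N$ with almost no loss.

**Lemma 3.3** *For every $\eta\in(0,1)$ there is $N_0(\eta)$ with the following property. If $N\ge N_0(\eta)$ and $b:(0,\infty)\to[0,A]$ is nonincreasing, then there is an even function $U\in C^1(\mathbb R^N)$ such that*

$$\mathrm{Lip}(\nabla U)\le\gamma,\qquad|U|\le\min(A,3\mathcal E),\qquad U(0)\ge(1-\eta)\mathcal E,$$

*and $\nu(U,h)\le b(h)$ for all $h>0$.*

*Proof.* We may assume $\mathcal E>0$. Let $\tau\in(0,1/2)$, and choose an admissible $u$ with $u(0)\ge(1-\tau)\mathcal E$. Set

$$\lambda=\tau^4\mathcal E,\qquad h_1=\inf\{h>0:b(h)\le\lambda\}\in(0,\infty].$$

By (5) and (7), $b\ge\mathcal E/3>\lambda$ on $(0,h_*)$. Hence $h_1\ge h_*$ and $\mathcal E\le3\gamma h_1^2/4$.

We first truncate $u$. If $h_1=\infty$, let $v=u$. Otherwise $|u|\le\lambda$ on $[h_1,\infty)$, and Taylor's formula with step $2\sqrt{\lambda/\gamma}$ gives $|u'|\le2\sqrt{\gamma\lambda}$ there. Let $\zeta$ be a smooth even function with values in $[0,1]$ that equals one on $[0,h_1]$ and zero on $[(1+\tau)h_1,\infty)$. We can choose it so that $|\zeta'|\le C/(\tau h_1)$ and $|\zeta''|\le C/(\tau h_1)^2$. Then $v=\zeta u$ satisfies

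$$\mathrm{Lip}(v')\le\gamma+\frac{C\sqrt{\gamma\lambda}}{\tau h_1}+\frac{C\lambda}{(\tau h_1)^2}\le(1+C\tau)\gamma.$$

Next define

$$\psi(x)=v\big((1+\tau)^2\|x\|\big).$$

The Hessian of $v(\|x\|)$ has eigenvalues $v''(r)$ and $v'(r)/r$ almost everywhere, where $r=\|x\|$. Since $v'(0)=0$, it follows that $\mathrm{Lip}(\nabla\psi)\le(1+C\tau)\gamma$. By Lemma 2.4, $|\psi|\le\min(A,3\mathcal E)$. Outside the ball of radius $h/(1+\tau)$ we have $|\psi|\le b(h)$, and $\psi$ vanishes there if $h=h_1$.

Apply Lemma 2.2 with $\theta=1-\tau/2$. For large $N$, the fraction of the $L^1$ norm of any $k\in\mathcal K_h$ in that ball is at most $\epsilon=\epsilon(N,\tau)$, where $N^4\epsilon\to0$ as $N\to\infty$. Splitting the integral at the boundary of the ball gives

$$\nu(\psi,h)\le b(h)+3\epsilon\mathcal E\ \text{ for all }h,\qquad\nu(\psi,h_1)\le3\epsilon\mathcal E\ \text{ if }h_1<\infty.$$

If $h_1=\infty$, let $w=0$. Otherwise Lemma 2.3 gives an even $w$ with

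$$\nu(\psi-w,h_1)=0,\qquad|w|\le6\epsilon\mathcal E,\qquad\|\nabla^2w\|\le41\epsilon N^4\gamma.$$

Take $N$ so large that $41\epsilon N^4\le\tau^5$. For $h\ge h_1$ the profile of $\psi-w$ is zero. For $h<h_1$ we have $b(h)>\lambda$, and so

$$\nu(\psi-w,h)\le b(h)+9\epsilon\mathcal E\le(1+\tau)b(h).$$

Since $\mathcal E\le A$, we also have $|\psi-w|\le(1+\tau)\min(A,3\mathcal E)$.

For a suitable absolute $C$, the function $U=(\psi-w)/(1+C\tau)$ therefore satisfies all the required upper bounds, and $U(0)\ge(1-2\tau)\mathcal E/(1+C\tau)$. Choose $\tau$ to be a sufficiently small multiple of $\eta$. The condition on $N$ then involves only $\eta$. □

**Theorem 3** *Let Assumption 3.1 hold and let $N\ge N_0(\eta)$. There are two problems in $\mathcal P(b)$ with the same residual $R$ whose solutions are at least $2(1-3\eta)\mathcal E(b)/\sigma$ apart. Consequently, any algorithm has error at least $(1-3\eta)\mathcal E(b)/\sigma$, with probability at least $1/2$, on one of them.*

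*Proof.* We may assume $\mathcal E>0$. Take $x_0=0$, and regard $\mathbb R^N$ as the first $N$ coordinates of $\mathbb R^M$. With $U$ from Lemma 3.3, let

$$R_s^\pm(x)=(1+\eta)\sigma x\mp U(x)e_1,\qquad\Phi^\pm(x)=\pm U(x)e_1. \tag{16}$$

Both problems have the residual $R(x)=(1+\eta)\sigma x$.

By the intermediate value theorem, $(1+\eta)\sigma t=U(te_1)$ for some $t$ with $0<t\le3\mathcal E/\sigma\le H$. Since $U$ is even, $R_s^\pm(\pm te_1)=0$ and $\nabla U(0)=0$. Thus $\|\nabla U(\pm te_1)\|\le\gamma H=\eta\sigma$, and the singular values of the Jacobians at these zeros are at least $\sigma$. So both problems are in $\mathcal P(b)$.

Finally,

$$(1+\eta)\sigma t\ge U(0)-\gamma t^2/2\ge(1-\eta)\mathcal E-\eta\sigma t/2,$$

which gives $t\ge(1-3\eta)\mathcal E/\sigma$. The output of an algorithm has the same distribution for the two problems, and the open balls of radius $t$ about $\pm te_1$ are disjoint. □

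Theorem 3, and Theorem 1 with $\delta\to0$, prove (3).

### 3.4 Deterministic Methods and Objective Values

Algorithm `FGN` samples at random, and it averages the residual before taking any norm. The next theorem shows that neither feature can be dropped.

**Theorem 4** *Let Assumption 3.1 hold, with $b(h)=A$ for $h<N/\Omega$ and $b(h)=0$ otherwise, where $\Omega\ge N/H$.*

*(a) Any deterministic algorithm that stops after finitely many evaluations has error at least $\min(H,A/\sigma)$ on some problem in $\mathcal P(b)$ with smooth noise.*

*(b) If $M\ge N+2$, any algorithm that sees only $f=\|R\|^2/2$ has error at least*

$$\min\Big(\frac{\eta H}{4},\ \frac{\gamma^{1/3}A^{4/3}}{16\,\sigma^{5/3}}\Big),$$

*with probability at least $1/2$, on some problem in $\mathcal P(b)$.*

*Proof.* Take $x_0=0$, and write $x^{(i)}$ for the coordinates of $x$.

(a) Run the algorithm on $R(x)=\sigma x$, and let $y_1,\dots,y_T$ be the points it samples. By Dirichlet's simultaneous approximation theorem there is a positive integer multiple $\omega$ of $\Omega$ such that every $\omega y_i^{(1)}$ is within $1/2$ of $2\pi\mathbb Z$.

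Let $w$ be smooth and $2\pi$-periodic, with mean zero, $|w|\le1$, and $w=1$ on $[-1/2,1/2]$. With $a=\min(\sigma H,A)$, set

$$R_s^\pm(x)=\sigma x\mp ae_1,\qquad\Phi^\pm(x)=\pm a\,w(\omega x^{(1)})e_1.$$

The noise has no frequencies below $\Omega$, and both residuals equal $\sigma y_i$ at each $y_i$. The algorithm therefore returns the same point for both problems, whose solutions are $\pm(a/\sigma)e_1$.

(b) Let $\ell=\min\big(H,(A^2/(8\sigma\gamma))^{1/3}\big)$ and $\omega=\Omega+1/\ell$. With $\mathrm{sinc}\,t=(\sin t)/t$, define

$$r_\pm(t)=2\sigma t\mp\gamma\ell^2\,\mathrm{sinc}(t/\ell),\qquad a_\pm(t)=\frac A2\pm\frac{4\sigma\gamma\ell^3}{A}\sin(t/\ell).$$

Then $|a_\pm|\le A$ and $r_+^2+a_+^2=r_-^2+a_-^2$.

Let the first $N$ components of $R_s^\pm$ be $r_\pm(x^{(1)}),2\sigma x^{(2)},\dots,2\sigma x^{(N)}$. Let components $N+1$ and $N+2$ of $\Phi^\pm$ be $a_\pm(x^{(1)})\cos\omega x^{(1)}$ and $a_\pm(x^{(1)})\sin\omega x^{(1)}$. Set all other components of both to zero. The two problems have the same $f$, and the noise has no frequencies below $\Omega$.

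The first two derivatives of sinc are bounded by one, so $|r_\pm''|\le\gamma$ and $r_\pm'\ge\sigma$. The zeros of $r_\pm$ are $\pm t$, where $0<t\le\gamma\ell^2/(2\sigma)\le\eta\ell/2$. So both problems are in $\mathcal P(b)$. Also $\mathrm{sinc}(t/\ell)\ge1/2$, which gives $t\ge\gamma\ell^2/(4\sigma)$. This is the stated bound, and we conclude as in Theorem 3. □

Neither bound depends on $\Omega$, while for this profile $\mathcal E(b)\le3\gamma N^2/(4\Omega^2)$ by (7). The cause of (b) is the term $\Phi^T\Phi/2$ in the objective, which can vary slowly even when $\Phi$ oscillates rapidly.

## 4. Examples

We evaluate $\mathcal E(b)$ in three cases. In each case (3) applies when (9) holds.

**Amplitude only.** If $b\equiv A$, then $\mathcal E=A$. We recover the familiar limiting accuracy $A/\sigma$.

**Noise with a small antiderivative.** Let $\Phi$ be a unit directional derivative of a Lipschitz function whose norm is at most $a$. Integration by parts and Bernstein's inequality show that we may take $b(h)=\min(A,Na/h)$. This profile is positive at every scale. By (7), $\mathcal E$ lies between one and three times

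$$\min\big(A,\ (\gamma N^2a^2/4)^{1/3}\big).$$

**Fast noise plus a small remainder.** Suppose that $\Phi$ is the sum of a function with no frequencies below $\Omega$ and a function whose norm is at most $a$. With $h_0=N/\Omega$, we may take $b=A$ on $(0,h_0)$ and $b=a$ on $[h_0,\infty)$. We claim that

$$\mathcal E=\frac{\gamma N^2}{4\Omega^2}+\frac N\Omega\sqrt{\gamma a}, \tag{17}$$

provided that $a\le\gamma h_0^2/4$ and that $A$ is at least the right side of (17).

To see this, write $a=\gamma h_0^2s^2$ with $0\le s\le1/2$, so that the right side of (17) is $\gamma h_0^2(1/4+s)$. With the notation of (8), the function $u_{(1+2s)h_0}-a$ is admissible and takes this value at the origin.

For the reverse inequality with $s>0$, use the filter

$$t_1=h_0,\qquad t_2=(1+2s)h_0,\qquad c_1=\frac{1+2s}{4s},\qquad c_2=-\frac{1-2s}{4s}.$$

It has $\int|P|=h_0^2(1/4+s/2)$ and $\Lambda=1/(2s)$, so $V=\gamma h_0^2(1/4+s)$. If $a=0$, use the same filters and let $s\to0$. This proves (17).

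Thus the optimal method for this noise is an extrapolation between two scales. The limiting accuracy does not depend on the amplitude of the fast part, and the remainder enters through its square root.

This example also shows that ignorance of the profile has a price. Let $N\ge N_0(\eta)$, $h_0\le H$, and $A\ge\gamma h_0^2/2$. Let $b=\gamma h_0^2/4$ on $(0,h_0)$ and $b=0$ elsewhere. By (17), $\mathcal E(2b)=\mathcal E(b)$.

The function $R_s^+$ in (16) is the residual of a problem without noise. It also equals $R_s^--2Ue_1$, which is the residual of a problem in $\mathcal P(2b)$. The two solutions are at least $2(1-3\eta)\mathcal E(2b)/\sigma$ apart. An algorithm that solves the first problem to within $\varepsilon$ therefore has error at least $2(1-3\eta)\mathcal E(2b)/\sigma-\varepsilon$ on the second. Hence no method that is independent of $b$ can satisfy (15), for all $\eta$, $N$, and $\delta$, with a constant less than two in place of six. We do not know the best constant.
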